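# Providing Secrecy over a Line of Untrusted Relays with Arbitrary Channel Gains

Claude

*Autonomous unpublished manuscript*

*Abstract*—Lattice codes can carry a secret message across any number of untrusted relays when all channel gains are equal. We ask what is possible when the forward and backward gains of every hop are arbitrary. For fixed, known gains and non-colluding relays that follow the protocol, we find the secrecy capacity to within a gap that depends neither on the gains nor on the number of hops. With single antennas, the gap is 2.9 bits for full-duplex nodes and 4.2 bits for half-duplex nodes. Up to this gap, secrecy replaces the link into each relay by the weaker of the two links that the relay hears. With $M$ real antennas per node and arbitrary gain matrices, the gaps are $4.5M$ and $4.5M+1$ bits. For linear deterministic channels we obtain the exact capacity, under full duplex or a predetermined half-duplex schedule. The coding scheme uses no common lattice. Each node instead chooses its signal so that two different quantizations of it, one for each neighbor, satisfy prescribed parity checks.

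## I. INTRODUCTION

In the secrecy framework of Shannon [1] and Wyner [2], a message must remain almost independent of everything an eavesdropper observes. In a wireless network, other transmitters can help by jamming the eavesdropper [3]. This works even when the eavesdropper is a relay that the message must pass through: the destination jams the relay and later removes its own signal [4].

He and Yener [5], [6] extended this idea to a line of relays, none of which may learn the message. All nodes use one nested lattice code. Each relay decodes the modulus sum of the codewords of its two neighbors, so noise does not accumulate, and the secrecy rate does not decay with the number of hops.

The analysis in [5] sets every channel gain to one. This is a real restriction. Suppose relay $i$ hears its left neighbor with gain $a_i$ and its right neighbor with gain $b_i$. To make the two lattices coincide, the transmit amplitudes $\gamma_j$ must satisfy $|a_i|\gamma_{i-1}=|b_i|\gamma_{i+1}$. Since each signal reaches two receivers, these conditions are coupled along the whole line. Even for constant gains with $|a|\ne|b|$, the amplitudes vary geometrically, and under a power constraint the weakest signal vanishes as the line grows. With multiple antennas, a suitable rescaling need not exist at all.

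This leads to two questions:

1) Is the loss due to unequal gains bounded independently of the number of hops?
2) Which function of the gains determines the secrecy capacity?

The closest work is as follows. Vatedka, Kashyap and Thangaraj [7] obtain strong and perfect secrecy on the line with equal gains. Unequal gains or powers at a single relay are treated in [8] and [9]. Reference [10] studies amplify-and-forward on a line of untrusted relays. Without secrecy, the approximate capacity of a half-duplex line is given in [11]. We know of no approximation of the secrecy capacity that is uniform in both the gains and the number of hops.

Our main observation is that the transmitted signals need no algebraic structure. Only their quantized images at the receivers need it, and a node can impose it on its two images separately. We show that the constraint imposed for one neighbor then costs a bounded number of bits at the other. The signal that carries data to the right also serves as the jamming signal to the left, so the two tasks do not compete for time.

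To state the results, let there be $K$ relays, and let node $K+1$ be the destination. For nonnegative $\mathbf x=(x_1,\dots,x_{K+1})$ define

$$
\mathcal B(\mathbf x)=\begin{cases}\displaystyle\min_{1\le i\le K+1}x_i & \text{(full duplex)},\\[2mm] \displaystyle\min_{1\le i\le K}\frac{x_ix_{i+1}}{x_i+x_{i+1}} & \text{(half duplex)},\end{cases}\tag{1}
$$

with $0/0=0$. For single antennas with unit power and unit noise variance, put

$$
c_i=C\big(\min\{a_i^2,b_i^2\}\big)\quad(i\le K),\qquad c_{K+1}=C(a_{K+1}^2).\tag{2}
$$

For known gains and non-colluding relays that follow the protocol, we prove that the secrecy capacity is $\mathcal B(\mathbf c)$ to within a universal constant (Theorem 4). Theorem 5 gives the corresponding result for arbitrary gain matrices, and Theorem 3 gives the exact result for linear deterministic channels. The upper bounds allow arbitrary interaction between the nodes. The Gaussian bounds also allow adaptive half-duplex schedules.

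Several ingredients are known. The rule by which a relay subtracts its own earlier signal comes from [5]. Decoding a sum from linear syndromes is due to Körner and Marton [12], and its use in channel coding is developed in [13]. We turn source coding statements into a channel code by the method of [14]. The upper bound is a dependence balance argument in the sense of [15], [16].

Logarithms are to base 2, and $C(x)=\frac12\log(1+x)$. Entropy and differential entropy are denoted by $H$ and $h$. We write $\approx$ when the total variation distance between two laws tends to zero as $n\to\infty$. The terms "nearly uniform" and "nearly independent" are meant in this sense.

## II. THE HASHING THEOREM

This section bounds the information about one vector that is revealed by parity checks on other vectors. A *random matrix* has independent uniform entries in a prime field $\mathbb F_p$ and is independent of all other variables. We begin with a standard form of privacy amplification [17].

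*Lemma 1:* Let $U$ be a random vector over $\mathbb F_p$, and suppose $\Pr[P(U|T)>2^{-u}]\le\varepsilon$. Let $J$ take at most $2^v$ values, and let $G$ be a random matrix with $k$ rows. Then the law of $(GU,G,T,J)$ is within total variation

$$
\varepsilon+\tfrac12\sqrt{p^k2^{v-u}}
$$

of the law in which $GU$ is replaced by an independent uniform vector.

*Proof:* Discard the event $P(U|T)>2^{-u}$, at a cost of $\varepsilon$. Let $\tilde P$ be the remaining measure, and fix $T=t$ and $J=j$. Two distinct vectors have the same image under $G$ with probability $p^{-k}$. By the Cauchy–Schwarz inequality, the expected $\ell_1$ distance between the image of $\tilde P(\cdot,j|t)$ and the uniform measure of the same mass is at most

$$
\Big(p^k\sum_x\tilde P(x,j|t)^2\Big)^{1/2}\le\big(p^k2^{-u}\tilde P(j|t)\big)^{1/2}.
$$

Sum over $j$, apply Cauchy–Schwarz again, and average over $t$. ∎

Now let all variables be indexed by $n$. We say that $U$ *has rate at least $u$ given $T$* if $\Pr[P(U|T)>2^{-n(u-\epsilon)}]\to0$ for every $\epsilon>0$. A matrix with $k$ rows has rate $\lim\frac kn\log p$.

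*Theorem 1:* Let $U$ and $T$ be functions of $\Xi$, and let $\Phi_1,\Phi_2$ be vectors over $\mathbb F_p$ that are conditionally independent given $\Xi$. Suppose $U$ has rate at least $u$ given $T$, and $\Phi_k$ has rate at least $\phi_k$ given $\Xi$. Let $G,G_1,G_2$ be random matrices of rates $g,g_1,g_2$. If

$$
g+[g_1-\phi_1]^++[g_2-\phi_2]^+<u,\tag{3}
$$

then $GU$ is nearly uniform and nearly independent of $(T,G_1\Phi_1,G_2\Phi_2,G,G_1,G_2)$.

*Proof:* Let $\epsilon>0$ be less than a third of the slack in (3). Split $G_k$ into a top block of rate $[\min\{g_k,\phi_k\}-\epsilon]^+$, taken empty if this rate is zero, and a bottom block. The bottom block has rate at most $[g_k-\phi_k]^++\epsilon$. Let $D_k$ be the image of $\Phi_k$ under the top block, and let $J$ collect the two images under the bottom blocks.

Apply Lemma 1 to $D_1$ with side information $\Xi$, and to $D_2$ with side information $(\Xi,\Phi_1)$. It follows that the law of $(\Xi,G_1,G_2,D_1,D_2)$ is within $o(1)$ of a law $\tilde P$ under which $(G_1,G_2,D_1,D_2)$ is independent of $\Xi$. Extend $\tilde P$ by the true conditional law of $J$. This does not change the distance.

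Under $\tilde P$, the vector $U$ still has rate at least $u$ given $T^+=(T,G_1,G_2,D_1,D_2)$. By (3), Lemma 1 applies to $GU$ with side information $T^+$ and $J$. Returning from $\tilde P$ to the true law costs $o(1)$. ∎

*Remark 1:* Parity checks on $\Phi_k$ are free up to the amount of private randomness in $\Phi_k$. Only the excess is charged.

## III. LINE NETWORK WITH UNTRUSTED RELAYS

### A. System Model

Node $0$ is the source, nodes $1,\dots,K$ are relays, and node $K+1$ is the destination, where $K\ge1$. Node $i$ receives

$$
Y_i=A_iX_{i-1}+B_iX_{i+1}+Z_i,\qquad X_{-1}=X_{K+2}=0.\tag{4}
$$

The $M\times M$ matrices $A_i,B_i$ are fixed and known to all nodes. We consider two models.

- In the *Gaussian* model, the signals are real, and the noises are $\mathcal N(0,I_M)$, independent across nodes and time. Over a code of length $N$, each node obeys $\frac1N\sum_tE\|X_j(t)\|^2\le M$. Other power budgets can be absorbed into the gains.
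- In the *linear deterministic* model [18], (4) is over $\mathbb F_p$ and $Z_i=0$.

A full-duplex node transmits and receives at the same time. A half-duplex node either transmits and receives nothing, or listens and sends zero.

Node $j$ has private randomness $\omega_j$, independent across nodes. Its input, and its choice between transmitting and listening, may depend on $\omega_j$ and on its past received signals. The source also knows a uniform message $W$.

A rate $R$ is achievable if there are codes with $\liminf\frac1NH(W)\ge R$, vanishing error probability at the destination, and

$$
\tfrac1NI(W;\omega_i,Y_i^N)\to0,\qquad i=1,\dots,K.\tag{5}
$$

Thus the relays follow the protocol and do not pool their observations. The secrecy capacity $C_s$ is the supremum of the achievable rates.

### B. Signaling Scheme

Choose a distribution for each input $X_j$, with $E\|X_j\|^2<M$ in the Gaussian model. Choose also test channels with outputs in $\mathbb F_p^M$,

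$$
X_{i-1}\to U_i\quad(1\le i\le K+1),\qquad X_{i+1}\to V_i\quad(1\le i\le K).
$$

The inputs are independent, and the test channels act independently. Put $V_{K+1}=0$ and $S_i=U_i+V_i$. Receiver $i$ will decode $S_i$. Define

$$
\begin{aligned}
r_i&=H(S_i|Y_i),\\
\rho_i&=H(U_i|Y_i,S_i)-r_i\quad(i\le K),\qquad \rho_{K+1}=H(U_{K+1})-r_{K+1},\\
e_i&=\big[r_i-\min\{H(U_i|X_{i-1}),H(V_i|X_{i+1})\}\big]^+ .
\end{aligned}\tag{6}
$$

For $i=K+1$, the second entry of the minimum is omitted. More generally, objects whose indices fall off the ends of the line are omitted throughout.

Choose listening fractions $\lambda_1,\dots,\lambda_{K+1}\in(0,1]$. Under half duplex we require $\lambda_i+\lambda_{i+1}\le1$. Fix $R>0$ such that

$$
R<\lambda_i\rho_i-\lambda_{i-2}e_{i-2}-\lambda_{i+2}e_{i+2},\qquad i=1,\dots,K+1.\tag{7}
$$

Time is divided into phases of $n$ channel uses. Within a phase, node $i$ listens in a set $\mathcal N_i$ of $\lfloor\lambda_in\rfloor$ slots. These are the first slots if $i$ is odd and the last slots if $i$ is even. Node $j$ transmits in $\mathcal N_{j-1}\cup\mathcal N_{j+1}$, which respects the half-duplex constraint.

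Boldface denotes vectors over one phase. The vectors $\mathbf U_i,\mathbf V_i,\mathbf S_i,\mathbf Y_i$ are indexed by $\mathcal N_i$. The *word* of node $j$ is

$$
\Theta_j=(\mathbf X_j,\mathbf U_{j+1},\mathbf V_{j-1}).
$$

Under the *reference law*, all words are independent and are generated memorylessly from the chosen distributions.

Let $\epsilon>0$ be less than a third of the smallest slack in (7). Receiver $i$ is assigned a check matrix $G_i$ of rate $\lambda_ir_i+\epsilon$ and a label matrix $L_i$ with $\ell=\lceil nR/\log p\rceil$ rows. The *syndrome*, *forward label* and *backward label* of $\Theta_j$ are

$$
F_j=(G_{j+1}\mathbf U_{j+1},\,G_{j-1}\mathbf V_{j-1}),\qquad s_j=L_{j+1}\mathbf U_{j+1},\qquad k_j=L_{j-1}\mathbf V_{j-1}.\tag{8}
$$

We set $k_1=k_{K+2}=0$. By linearity,

$$
L_i\mathbf S_i=s_{i-1}+k_{i+1}.\tag{9}
$$

The message is $W=(W(1),\dots,W(Q))$, with $W(q)\in\mathbb F_p^\ell$. It is sent over $Q+K$ phases. For each node $j$ and phase $q$, a syndrome $\bar F_j(q)$ is drawn uniformly and made public. We denote the collection of these syndromes by $\bar F$, and we will later fix its value.

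In phase $q$, node $j$ has a desired forward label $\bar s_j(q)$. It draws $\Theta_j(q)$ from the reference law conditioned on

$$
F_j=\bar F_j(q),\qquad s_j=\bar s_j(q),
$$

and it transmits $\mathbf X_j(q)$. If the conditioning event has probability zero, it draws from the unconditioned law. In the Gaussian model, it sends zeros instead if $\|\mathbf X_j(q)\|^2>nM$.

Phase $q$ is *active* for node $j\le K$ if $1\le q-j\le Q$. In all other phases, $\bar s_j(q)$ is a fresh, private, uniform vector.

*1) The Source Node:* In an active phase, $\bar s_0(q)=W(q)$.

*2) The Relay Node:* The public syndromes of its two neighbors give relay $i$ the value of $G_i\mathbf S_i(q)$. From this and $\mathbf Y_i(q)$, it decodes $\mathbf S_i(q)$. If phase $q+1$ is active, it sets

$$
\bar s_i(q+1)=L_i\mathbf S_i(q)-k_i(q-1),\tag{10}
$$

where $k_i(q-1)$ is the backward label of its own earlier word. In the absence of errors, (9) and induction give

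$$
\bar s_j(q)=W(q-j)+k_{j+1}(q-1)\quad\text{in active phases.}\tag{11}
$$

So each relay holds the message under a mask that is known to its right neighbor.

*3) The Destination:* The destination has no forward label, and it draws its word subject to its syndrome only. It decodes $\mathbf S_{K+1}(q)$ and outputs $L_{K+1}\mathbf S_{K+1}(q)-k_{K+1}(q-1)$. By (9) and (11), this is $W(q-K)$ for $K<q\le K+Q$.

### C. A Lower Bound to the Secrecy Capacity

Let $\mathbf X_i^\circ$ denote the letters of $\mathbf X_{i-1}$ and $\mathbf X_{i+1}$ outside $\mathcal N_i$. We allow relay $i$ to know

$$
O_i=(\mathbf Y_i,\mathbf S_i,\mathbf X_i^\circ,F_{i-1},F_{i+1}).
$$

*Lemma 2:* The matrices can be chosen so that the following hold under the reference law.

(a) For each $i$, the vector $\mathbf S_i$ can be recovered from $(\mathbf Y_i,G_i\mathbf S_i)$ with vanishing error probability.

(b) The pair $(F_j,s_j)$ is nearly uniform for every $j$. The pair $(F_j,k_j)$ is nearly uniform for $j\ge2$.

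(c) For $i\le K$, the label $s_{i-1}$ is nearly uniform and nearly independent of $O_i$.

*Proof:* Draw all matrices at random. For (a), list the vectors whose conditional probability given $\mathbf Y_i$ is at least $2^{-n(\lambda_ir_i+\epsilon/2)}$. With probability tending to one, $\mathbf S_i$ is on the list and no other entry has the same image under $G_i$.

Next, apply Theorem 1 with

$$
\Xi=(\mathbf X_{i-1},\mathbf X_{i+1},\mathbf U_i,\mathbf V_i,\mathbf Y_i),\qquad U=\mathbf U_i,\qquad\Phi_1=\mathbf V_{i-2},\qquad\Phi_2=\mathbf U_{i+2}.
$$

The matrix $G$ stacks $G_i$ and $L_i$, and the matrices applied to $\Phi_1,\Phi_2$ are $G_{i-2},G_{i+2}$. Take $T=(\mathbf Y_i,\mathbf S_i,\mathbf X_i^\circ)$ for $i\le K$, and take $T$ constant for $i=K+1$. By the law of large numbers, we may use

$$
u=\lambda_i(\rho_i+r_i),\qquad\phi_1=\lambda_{i-2}H(V_{i-2}|X_{i-1}),\qquad\phi_2=\lambda_{i+2}H(U_{i+2}|X_{i+1}).
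$$

The left side of (3) is then at most

$$
\lambda_ir_i+R+\lambda_{i-2}e_{i-2}+\lambda_{i+2}e_{i+2}+3\epsilon,
$$

which is less than $u$ by (7). There are finitely many receivers. Hence we can fix matrices for which (a) holds and, for every $i$,

$$
(G_i\mathbf U_i,s_{i-1})\text{ is nearly uniform and nearly independent of }(T,G_{i-2}\mathbf V_{i-2},G_{i+2}\mathbf U_{i+2}).\tag{12}
$$

For $i\le K$, the variable $T$ contains $\mathbf S_i=\mathbf U_i+\mathbf V_i$. Therefore (12) also holds with $(G_i\mathbf V_i,k_{i+1})$ in place of $(G_i\mathbf U_i,s_{i-1})$.

Part (c) follows from (12), because $G_i\mathbf V_i=G_i\mathbf S_i-G_i\mathbf U_i$.

For (b), statement (12) at $i=j+1$ shows that $(G_{j+1}\mathbf U_{j+1},s_j)$ is nearly uniform given $G_{j-1}\mathbf V_{j-1}$. Its second form at $i=j-1$ shows that $(G_{j-1}\mathbf V_{j-1},k_j)$ is nearly uniform given $G_{j+1}\mathbf U_{j+1}$. Combining either statement with a marginal of the other gives (b). ∎

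We analyze an *ideal process*, in which the active labels are defined by (11) and every drawn word is transmitted. Let

$$
\Psi_j=\big(\bar F_j(q),\bar s_j(q),\Theta_j(q)\big)_q
$$

be the history of node $j$. Let $\Pi_j$ be the law of $Q+K$ independent copies of $(F_j,s_j,\Theta_j)$ under the reference law. Both $K$ and $Q$ stay fixed as $n\to\infty$.

By Lemma 2(b), if all desired syndromes and labels of node $j$ are uniform and independent, then the law of $\Psi_j$ is within $o(1)$ of $\Pi_j$. Indeed, the words have the same conditional law in both cases. The same is true jointly with any variables that are independent of these desired values and of the randomness used for the draws.

*Lemma 3:* In the ideal process, for $1\le j\le K+1$,

$$
\big(\Psi_j,\;W,\;(\bar F_l)_{l\ne j}\big)\approx\Pi_j\times\text{uniform}\times\text{uniform}.
$$

*Proof:* For $j=K+1$, this is the preceding observation. Assume the statement for $j+1$. By Lemma 2(b), the variables $W$, $\bar F$ and $(k_{j+1}(q))_q$ are jointly nearly uniform.

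Each label $\bar s_j(q)$ is either fresh or is masked, as in (11), by a different $k_{j+1}(q-1)$. Hence $W$, $\bar F$ and $(\bar s_j(q))_q$ are jointly nearly uniform. The preceding observation now gives the statement for $j$. ∎

Lemma 3 says that a node's signal is a good jamming signal even though it carries the message. The next lemma shows that the two signals arriving at a relay are nearly independent.

*Lemma 4:* In the ideal process, for $1\le i\le K$,

$$
\big(\Psi_{i-1},\;\Psi_{i+1},\;(\bar F_l)_{l\ne i\pm1},\;\omega_i\big)\approx\Pi_{i-1}\times\Pi_{i+1}\times\text{uniform}\times P_{\omega_i}.
$$

*Proof:* By (11), the history $\Psi_{i+1}$ is a function of $W$, $\bar F$ and $\omega_{i+1},\dots,\omega_{K+1}$. By Lemma 3, at a cost of $o(1)$ we may therefore assume that $\Psi_{i+1}$ has law $\Pi_{i+1}$, and that

$$
W,\quad\Psi_{i+1},\quad(\bar F_l)_{l\ne i+1},\quad\omega_{i-1},\quad\omega_i
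$$

are independent.

Fix $\Psi_{i+1}$, $\bar F$ and $\omega_i$. The active labels of node $i-1$ are

$$
\bar s_{i-1}(q)=W(q-i+1)+k_i(q-1).
$$

Here $k_i(q-1)$ depends on the message at most through the earlier component $W(q-i-1)$. So the map from $W$ to these labels is triangular, and hence bijective. The remaining labels are fresh.

Consequently, all labels of node $i-1$ are uniform and independent of $(\Psi_{i+1},\bar F,\omega_i)$. Its syndromes are uniform and independent of the remaining variables as well. Drawing its words gives the claim. ∎

*Theorem 2:* Every $R>0$ that satisfies (7) is achievable. Moreover, for each relay, the joint law of $W$ and $(\omega_i,Y_i^N)$ can be made arbitrarily close in total variation to the product of its marginals.

*Proof:* Call the ideal process *bad* if some word has the wrong syndrome or forward label, some word violates the energy limit, or some receiver would decode incorrectly. By Lemmas 3 and 4, the first two events have vanishing probability. By these lemmas and Lemma 2(a), so does the third.

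Run the actual scheme and the ideal process with the same message, randomness and noise. Outside the bad event, they agree by induction over the phases, and the destination recovers $W$.

For secrecy, fix a relay $i$, and put

$$
\mathcal O=\big((O_i(q))_q,\;\bar F,\;\omega_i\big).
$$

Under the product law in Lemma 4, the phases are independent copies of the reference law. So by Lemma 2(c), the sequence $(\bar s_{i-1}(q))_q$ is nearly uniform and nearly independent of $\mathcal O$.

Outside the bad event, the recursion (10) computes all words of relay $i$ from $\mathcal O$. In particular, it computes the labels $k_i(q)$. Also,

$$
W(q-i+1)=\bar s_{i-1}(q)-k_i(q-1).
$$

Thus $W$ is obtained from the active labels by a shift that is a function of $\mathcal O$. It follows that $W$ is nearly independent of $\mathcal O$. Everything the relay observes is determined by $\mathcal O$ and by independent noise.

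Since $W$ is independent of $\bar F$, the error probability and the $K$ total variation distances are averages over $\bar F$. Fix a value of $\bar F$ for which their sum is $o(1)$. This removes the public randomness. Condition (5) follows from the continuity of entropy [19]. The rate tends to $RQ/(Q+K)$, and $Q$ can be taken arbitrarily large. ∎

*Remark 2:* The variable $O_i$ includes $\mathbf X_i^\circ$. The scheme therefore stays secure even if a half-duplex relay keeps its receiver on at all times.

*Corollary 1:* Suppose $\rho_i\ge x_i-\kappa$ and $e_i\le\eta$ for all $i$, where $x_i,\kappa,\eta\ge0$. Then

$$
C_s\ge\mathcal B(\mathbf x)-\kappa-2\eta.
$$

*Proof:* We may assume $\mathcal B(\mathbf x)>0$. Take $\lambda_i=1$ under full duplex. Under half duplex, take $\lambda_i=\mathcal B(\mathbf x)/x_i$, which satisfies $\lambda_i+\lambda_{i+1}\le1$ by (1). Now apply Theorem 2. ∎

### D. An Upper Bound to the Secrecy Capacity

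Consider any sequence of codes that achieves rate $R$, and fix $i\in\{1,\dots,K+1\}$. Let $E_t=(\omega_i,Y_i^{t-1})$. Let $\Omega_-$ consist of $W$ and the private randomness and noise sequences of all nodes to the left of $i$. Let $\Omega_+$ consist of the private randomness and noise sequences of all nodes to the right of $i$.

The two sides interact only through node $i$. Hence $X_{i-1}(t)$ is a function of $(\Omega_-,E_t)$, and $X_{i+1}(t)$ is a function of $(\Omega_+,E_t)$.

Let $\iota_t$ be the indicator that node $i$ listens at time $t$ and, if $i\le K$, that node $i+1$ transmits. Under full duplex, $\iota_t=1$. Put

$$
\alpha_{i,t}=\Pr[\iota_t=1],\qquad\alpha_i=\frac1N\sum_t\alpha_{i,t}.
$$

Under half duplex, $\alpha_i+\alpha_{i+1}\le1$, because node $i+1$ cannot transmit and listen at once.

*Lemma 5:* We have

$$
NR\le\sum_{t=1}^N\big[H(\iota_t)+\alpha_{i,t}\Delta_t\big]+o(N),\tag{13}
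$$

where, with all terms conditioned on $\iota_t=1$,

$$
\Delta_t=\begin{cases}I(\Omega_-;Y_i(t)|\Omega_+,E_t)-I(\Omega_-;Y_i(t)|E_t),&i\le K,\\ I(\Omega_-;Y_i(t)|E_t),&i=K+1.\end{cases}\tag{14}
$$

*Proof:* For $i=K+1$, use Fano's inequality and the chain rule, noting that $\iota_t$ is a function of $E_t$.

Now let $i\le K$. The decoded message is a function of $(\Omega_+,E_{N+1})$. Fano's inequality and (5) give

$$
NR\le I(\Omega_-;\Omega_+|E_{N+1})+o(N).
$$

Since $\Omega_-,\Omega_+,\omega_i$ are independent, the chain rule gives

$$
I(\Omega_-;\Omega_+|E_{N+1})=\sum_t\big[I(\Omega_-;Y_i(t)|\Omega_+,E_t)-I(\Omega_-;Y_i(t)|E_t)\big].
$$

Condition both terms on $\iota_t$, which is a function of $(\Omega_+,E_t)$. The first term is unchanged, and the second increases by at most $H(\iota_t)$.

On the event $\iota_t=0$, either the relay receives nothing or its right neighbor is silent. Then $Y_i(t)$ is a function of $(\Omega_-,E_t,Z_i(t))$, so the conditional difference is at most zero. On the event $\iota_t=1$, it equals $\Delta_t$. ∎

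We will use Lemma 5 through the following consequence of (1) and the constraints on the $\alpha_i$:

$$
R\le\alpha_ix_i+\kappa+o(1)\text{ for all }i\quad\Longrightarrow\quad R\le\mathcal B(\mathbf x)+\kappa.\tag{15}
$$

The term $\frac1N\sum_tH(\iota_t)$ in (13) is at most one bit. It vanishes under full duplex and for any schedule fixed in advance.

## IV. LINEAR DETERMINISTIC CHANNELS

We first apply the two bounds to the noiseless model, where they meet. Let

$$
d_i=\dim(\operatorname{Im}A_i\cap\operatorname{Im}B_i)\quad(i\le K),\qquad d_{K+1}=\operatorname{rank}A_{K+1}.
$$

*Theorem 3:* In the linear deterministic model,

$$
C_s=\mathcal B(\mathbf d)\log p
$$

under full duplex. The same holds under half duplex when the schedule may be optimized but must be fixed in advance.

*Proof:* Take uniform inputs, with $U_i=A_iX_{i-1}$ and $V_i=B_iX_{i+1}$. Then $S_i=Y_i$, so $r_i=e_i=0$ and $\rho_i=d_i\log p$. Corollary 1 gives achievability.

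For the converse, let $i\le K$. Write $U$ and $V$ for the two terms of $Y=Y_i(t)$, and write $E=E_t$. Then

$$
\begin{aligned}
\Delta_t&=H(Y|\Omega_+,E)+H(Y|\Omega_-,E)-H(Y|E)\\
&\le H(U|V,E)+H(V|E)-H(Y|E)\\
&=H(U|Y,E).
\end{aligned}
$$

Given $Y$, the vector $U$ lies in one coset of $\operatorname{Im}A_i\cap\operatorname{Im}B_i$. So $\Delta_t\le d_i\log p$. The same bound is immediate for $i=K+1$. Now use (13) and (15). ∎

## V. GAUSSIAN CHANNELS

### A. Quantized Test Channels

Let $X_j\sim\mathcal N(0,I_M)$, and define

$$
\tilde U_i=A_iX_{i-1}+N_i,\qquad\tilde V_i=B_iX_{i+1}+N_i',\qquad\tilde S_i=\tilde U_i+\tilde V_i.
$$

Here $N_i,N_i'$ are independent $\mathcal N(0,I_M)$ vectors, except that $\tilde V_{K+1}=0$. For $i\le K$, we have $\tilde S_i-Y_i=N_i+N_i'-Z_i$. Hence

$$
h(\tilde S_i|Y_i)\le\tfrac M2\log(6\pi e).\tag{16}
$$

For $i=K+1$, the factor $6$ can be replaced by $4$.

*Lemma 6:* The inputs and test channels of Section III can be chosen so that the following hold, up to an arbitrarily small error:

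$$
\begin{aligned}
\rho_i&\ge h(\tilde U_i,\tilde V_i|Y_i)-2h(\tilde S_i|Y_i)\qquad(i\le K),\\
\rho_{K+1}&\ge\tfrac12\log\det(I+A_{K+1}A_{K+1}^{\mathsf T})-\tfrac M2,\\
e_i&\le\tfrac M2\log3 .
\end{aligned}\tag{17}
$$

*Proof:* Take $U_i=\lfloor\tilde U_i/\delta\rfloor$ and $V_i=\lfloor\tilde V_i/\delta\rfloor$, rounded coordinatewise and then reduced modulo $p$. For fixed $\delta$, the integer vectors have finite entropy. So as $p\to\infty$, the entropies in (6) converge to those of the unreduced vectors. For $i\le K$, note that

$$
\rho_i=H(U_i,V_i|Y_i)-2r_i.
$$

For a $d$-dimensional vector $\xi$ with a conditional density given $T$,

$$
H(\lfloor\xi/\delta\rfloor\,|T)\ge h(\xi|T)-d\log\delta.
$$

This bounds $H(U_i,V_i|Y_i)$, $H(U_{K+1})$, $H(U_i|X_{i-1})$ and $H(V_i|X_{i+1})$ from below.

To bound $r_i$ from above, add to the integer sum an independent uniform point of $[0,1)^M$, and multiply by $\delta$. The result has conditional differential entropy $r_i+M\log\delta$ given $Y_i$. It differs from $\tilde S_i$ by at most $2\delta$ in each coordinate. The pair $(\tilde S_i,Y_i)$ is jointly Gaussian and nondegenerate, so the Gaussian maximum entropy bound gives

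$$
r_i\le h(\tilde S_i|Y_i)-M\log\delta+o(1)\qquad(\delta\to0).
$$

The terms in $\log\delta$ cancel in both $\rho_i$ and $e_i$. Together with (16), this proves (17). Finally, reduce the input variance slightly to make the power constraint strict. The Gaussian entropies change continuously. ∎

For the converse, let $\beta_t$ and $\beta_t'$ be the powers of $X_{i-1}(t)$ and $X_{i+1}(t)$ conditioned on $\iota_t=1$. Both $\sum_t\alpha_{i,t}\beta_t$ and $\sum_t\alpha_{i,t}\beta_t'$ are at most $NM$. Suppose $\Delta_t\le f(\beta_t,\beta_t')$ for a concave, nondecreasing function $f$. Then Jensen's inequality gives

$$
\frac1N\sum_t\alpha_{i,t}\Delta_t\le\alpha_i\,f\Big(\frac M{\alpha_i},\frac M{\alpha_i}\Big),\tag{18}
$$

where the right side is read as zero if $\alpha_i=0$. Dropping indices, we also have, for $i\le K$,

$$
\Delta_t=h(Y|\Omega_+,E)+h(Y|\Omega_-,E)-h(Y|E)-h(Z).\tag{19}
$$

### B. Single Antenna Nodes

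*Theorem 4:* Let $M=1$, with gains $A_i=a_i$ and $B_i=b_i$, and let $\mathbf c$ be given by (2). For every $K\ge1$ and all gains,

$$
\begin{aligned}
\mathcal B(\mathbf c)-2.88&\le C_s\le\mathcal B(\mathbf c)&&\text{(full duplex)},\\
\mathcal B(\mathbf c)-2.88&\le C_s\le\mathcal B(\mathbf c)+1.27&&\text{(half duplex)}.
\end{aligned}
$$

*Proof:* For $i\le K$, the first bound in (17) equals $h(\tilde U_i|\tilde S_i,Y_i)-h(\tilde S_i|Y_i)$. The pair $(\tilde S_i,Y_i)$ is determined by $a_iX_{i-1}+b_iX_{i+1}$, $N_i+N_i'$ and $Z_i$. Conditioning on these three variables gives

$$
\begin{aligned}
h(\tilde U_i|\tilde S_i,Y_i)&\ge\tfrac12\log\Big[2\pi e\Big(\frac{a_i^2b_i^2}{a_i^2+b_i^2}+\frac12\Big)\Big]\\
&\ge\tfrac12\log\Big[2\pi e\,\frac{1+\min\{a_i^2,b_i^2\}}2\Big].
\end{aligned}
$$

By (16), we obtain $\rho_i\ge c_i-\frac12\log6$. This also holds for $i=K+1$. Corollary 1 now gives

$$
C_s\ge\mathcal B(\mathbf c)-\tfrac12\log6-\log3=\mathcal B(\mathbf c)-\tfrac12\log54,
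$$

and $\frac12\log54<2.88$.

For the converse, use $h(Y|\Omega_-,E)\le h(Y|E)$ in (19). This gives $\Delta_t\le C(a_i^2\beta_t)$. By symmetry, $\Delta_t\le C(b_i^2\beta_t')$. For the destination, the first of these bounds follows directly from (14).

With $f$ equal to the minimum of the available bounds, the right side of (18) is at most

$$
\alpha_ic_i+\frac{\alpha_i}2\log\frac1{\alpha_i}.
$$

The last term vanishes under full duplex and is always at most $\frac{\log e}{2e}<0.27$. The result follows from (13) and (15). ∎

*Remark 3:* Without secrecy, decode-and-forward achieves $\mathcal B$ evaluated at the forward capacities $C(a_i^2)$, since each relay can cancel the signal of its right neighbor; see [11]. Theorem 4 shows that weak backward links can make the price of secrecy arbitrarily large.

Under half duplex, this happens even for reciprocal gains $b_i=a_{i+1}$. If the weakest link has capacity $c$ and is not the first link, then $\mathcal B(\mathbf c)=c/2$, however strong the other links are. Without secrecy, the rate approaches $c$ as those links become strong.

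### C. Multiple Antenna Nodes

For matrices, the role of $c_i$ is played by

$$
m_i=\frac12\log\frac{\det(I+A_iA_i^{\mathsf T})\,\det(I+B_iB_i^{\mathsf T})}{\det(I+A_iA_i^{\mathsf T}+B_iB_i^{\mathsf T})}\quad(i\le K),\tag{20}
$$

together with $m_{K+1}=\frac12\log\det(I+A_{K+1}A_{K+1}^{\mathsf T})$. For $i\le K$, this is $I(X_{i-1};X_{i+1}|Y_i)$ for independent white Gaussian inputs. It measures the dependence between the two neighbors that is created by the relay's observation.

*Theorem 5:* For every $K\ge1$, every $M\ge1$ and all gain matrices,

$$
\mathcal B(\mathbf m)-M\log9\le C_s\le\mathcal B(\mathbf m)+\tfrac M2\log6+\chi,
$$

where $\chi=0$ under full duplex and $\chi=1$ under half duplex. In particular, the two bounds differ by less than $4.5M+\chi$ bits.

*Proof:* For $i\le K$, the vectors $\tilde U_i$ and $\tilde V_i$ are independent, and $h(Y_i|\tilde U_i,\tilde V_i)\ge h(Z_i)$. Therefore

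$$
h(\tilde U_i,\tilde V_i|Y_i)\ge h(\tilde U_i)+h(\tilde V_i)+h(Z_i)-h(Y_i)=m_i+M\log(2\pi e).
$$

By (16) and (17), we have $\rho_i\ge m_i-M\log3$ for all $i$. Corollary 1 gives the lower bound.

For the converse, let $i\le K$ and condition on $\iota_t=1$. Drop indices, and write $X,X'$ for the two inputs. Introduce independent standard Gaussian vectors $Z',Z''$, and put

$$
U=AX+Z',\qquad V=BX'+Z''.
$$

Since $X'$ is a function of $(\Omega_+,E)$ and $X$ is a function of $(\Omega_-,E)$,

$$
h(Y|\Omega_+,E)\le h(U|V,E),\qquad h(Y|\Omega_-,E)\le h(V|E).
$$

Doubling the noise variance cannot increase the mutual information between the signal and the output. Hence

$$
h(U+V|E)\le h(Y|E)+\tfrac M2.
$$

Substituting these three bounds into (19) gives

$$
\Delta_t\le h(U|U+V)+\tfrac M2-h(Z).\tag{21}
$$

Let $\Sigma=I+AA^{\mathsf T}$, $\Sigma'=I+BB^{\mathsf T}$ and $D=\Sigma(\Sigma+\Sigma')^{-1}$. Define

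$$
\Gamma=(I-D)\Sigma(I-D)^{\mathsf T}+D\Sigma'D^{\mathsf T}=\Sigma(\Sigma+\Sigma')^{-1}\Sigma'.
$$

By (20), $\frac12\log\det\Gamma\le m_i$. The vector $\Gamma^{-1/2}(U-D(U+V))$ is the image of $(X,X',Z',Z'')$ under the matrix

$$
\Gamma^{-1/2}\big[(I-D)A,\;-DB,\;I-D,\;-D\big],
$$

whose $M$ rows are orthonormal. Its second moment is therefore at most $\beta_t+\beta_t'+M$, whatever the dependence between $X$ and $X'$. The maximum entropy bound and (21) give

$$
\Delta_t\le m_i+\frac M2\log\Big(2+\frac{2(\beta_t+\beta_t')}M\Big).\tag{22}
$$

For $i=K+1$, whiten $Y$ by $\Sigma^{-1/2}$ in the same way. This gives $\Delta_t\le m_{K+1}+\frac M2\log(1+\beta_t/M)$, so (22) holds there too.

The right side of (18) is now at most

$$
\alpha_im_i+\frac M2\,\alpha_i\log\Big(2+\frac4{\alpha_i}\Big)\le\alpha_im_i+\frac M2\log6,
$$

because $\alpha\log(2+4/\alpha)$ is increasing on $(0,1]$. The upper bound follows from (13) and (15). ∎

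*Remark 4:* The gaps are additive, so the lower bounds say nothing when the bottleneck rate is below the gap. For equal scalar gains, the lattice scheme of [5] has a smaller constant loss than Theorem 4. The contribution here is that the loss is bounded uniformly over all gains and all lengths of the line.

## VI. CONCLUSION

For a line of non-colluding untrusted relays with known gains, equal gains are not needed for a secrecy rate that is independent of the number of hops. In the Gaussian model, the secrecy capacity is determined, up to a constant per antenna, by the worst single receiver under full duplex and by the worst adjacent pair under half duplex. The scheme replaces the common lattice by separate parity checks on the two quantized images of each transmitted signal. The exact Gaussian capacity, and the behavior at low signal-to-noise ratio, are not settled by these bounds.
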